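# Model-X knockoffs on the simplex: false discovery control without a reference taxon, and its detection limits

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Each relative abundance is determined by the others, so an ordinary model-X knockoff of a composition equals the composition itself. We introduce transfer knockoffs, which move mass along the edges of a graph on the taxa. They exist for every law on the simplex. Suppose that this law is known and that the response depends, in an arbitrary way, on at most $s$ proportions, with $s$ given. One knockoff draw then yields conditionally independent p-values and finite-sample false discovery rate (FDR) control, with no sure screening condition and no reference taxon. For Dirichlet-multinomial counts, a variant needs no knowledge of the parameters. We then study power over a class of laws that contains the Dirichlet law and its mixtures over larger parameters, measuring an effect by the mean change in a bounded function of the response. Under prevalence and sparsity conditions, our filter attains the minimax detection threshold, up to constants at a fixed FDR level, for all but the $16s$ most abundant taxa. The most abundant taxa face an additional limit that depends on the whole abundance profile. We determine it up to logarithmic factors and a constant factor in $s$.

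**KEY WORDS:** Compositional covariates; Dirichlet-multinomial; FDR control; Knockoff filter; Microbiome; Minimax lower bound.

## 1. Introduction

Microbiome studies often ask which taxa influence a host outcome once the other taxa are taken into account. Sequencing reports only proportions, and taxa usually outnumber samples. A selection method should handle both features and control its false discoveries at the sample size in hand.

Srinivasan, Xue and Zhan (2021) proposed the compositional knockoff filter for this purpose. It screens the taxa and then applies fixed-X knockoffs (Barber and Candès, 2015, 2019). Its guarantee assumes a Gaussian log-contrast model and is conditional on the screening step retaining every relevant taxon. Those authors noted that efficient model-X knockoffs (Candès et al., 2018) were unavailable for the usual microbiome distributions. For a general response the obstacle is more than computational. One proportion cannot change unless another compensates, and the compensating taxon may itself be relevant.

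The closest later work is that of Bhaduri, Ma and Janson (2025). They showed that the nontrivial Markov boundary is a well-defined target for compositional covariates. They test a taxon through a partial conjunction (Benjamini and Heller, 2008) of bivariate conditional independence hypotheses. We adopt their target and their observation that a pair of irrelevant taxa can be resampled. Their bivariate p-values are computed from the same data, so the Benjamini–Hochberg (BH) procedure needs a dependence assumption or a correction (Benjamini and Yekutieli, 2001). Ma, Huttenhower and Janson (2024) study a different null hypothesis, defined through ratios. Unknown references also arise in marginal differential abundance analysis (Brill, Amir and Heller, 2022; Wang, 2023), where Li et al. (2021) draw them at random.

This paper makes three contributions.

1. **An exact symmetry on the simplex.** For any known covariate law and a given sparsity bound, we construct p-values that are conditionally independent. The BH procedure applies to them without correction (Theorem 1).
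2. **An optimal filter.** Over the class of laws in Section 2.2, a taxon outside the $16s$ most abundant is found at a threshold that involves no other taxon's abundance. Under the conditions of Theorem 3, no FDR-controlling procedure improves this threshold over the class by more than a constant at a fixed FDR level.
3. **The cost of an unknown reference.** For the most abundant taxa we identify an explicit functional $\kappa$ of the abundance profile that gives both an upper and a lower bound. Attaining it requires pooling many pairs that are individually uninformative. Bonferroni partial conjunction of bivariate tests can lose a polynomial factor (Proposition 3).

Several ingredients are borrowed. Sampling latent variables before constructing knockoffs follows Sesia, Sabatti and Candès (2019). Splitting a gamma variable is an instance of data thinning (Neufeld et al., 2024). Dividing the FDR level among several draws follows Xie and Lederer (2021). Our lower bound uses moment matching (Cai and Low, 2011), and is related to the estimation of an unknown null mean in Gaussian sequences (Carpentier et al., 2021; Kotekal and Gao, 2024).

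Section 2 describes the filter, Section 3 states its properties, and Section 4 evaluates them for two abundance profiles. Section 5 discusses limitations. All proofs are in the Supporting Information.

## 2. Transfer Knockoff Filter

### 2.1 Model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ lies in the simplex of $\mathbb R^p$ and has law $F$. Call $S\subset\{1,\dots,p\}$ *sufficient* if the conditional law of $Y$ given $X$ depends only on $X_S$. We assume that some sufficient set has $|S|\le s$, where $s\ge1$ is given. The FDR of a selection $\hat S$ is

$$\mathrm{FDR}=\mathbb E\,\frac{|\hat S\setminus S|}{|\hat S|\vee1}.$$

Our guarantees hold for every sufficient set of size at most $s$. They therefore cover a Markov boundary of that size, and the support of an $s$-sparse log-contrast model.

We write $\mathbf 1_j$ for the $j$th unit vector and $|A|$ for the sum of the entries of a nonnegative vector $A$. The letters $c$ and $C$ denote positive absolute constants.

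### 2.2 Transfer Knockoffs

Fix a directed multigraph without loops on the taxa. For an edge $e=(j,k)$, call $j$ its *owner* and $k$ its *partner*.

**DEFINITION 1.** A *transfer representation* of $F$ is a joint law of $(X,\mathcal M,\xi)$ with $X\sim F$ and

$$X=M+\sum_{e=(j,k)}\xi_eD_e(\mathbf 1_j-\mathbf 1_k).\tag{1}$$

Here $M$ and $D_e\ge0$ are functions of the *mask* $\mathcal M$, and the $\xi_e$ are independent uniform signs that are independent of $\mathcal M$.

Reversing $\xi_e$ moves mass $2D_e$ across edge $e$ and produces a knockoff composition. A *knockoff draw* samples $(\mathcal M_i,\xi_i)$ from its conditional law given $X_i$, independently over samples and without using the responses. The representation may differ between samples.

**PROPOSITION 1.** *Every law on the simplex has a transfer representation on every graph. If the law has a density, one can arrange that all $D_e>0$ almost surely.*

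The general construction may be expensive, so we give two explicit ones.

**Logistic normal laws.** Suppose that $X=A/|A|$, where the coordinates of $A$ are independent given a latent variable $U$. A nonsingular logistic normal law has this form: take $\log A$ Gaussian and split a diagonal part off its covariance. Assign to each sample a matching within the graph, and draw $(A,U)$ given $X$.

For a matched edge $e=(j,k)$, draw $\tilde A_j$ from the law of $A_j$ given $(U,A_j+A_k)$. The mask records $U$, the unmatched coordinates, the pair sums and the unordered pairs $\{A_j,\tilde A_j\}$. Given $U$ and the sums, these pairs are independent and exchangeable. Hence (1) holds with $\xi_e=\mathrm{sign}(A_j-\tilde A_j)$ and $D_e=|A_j-\tilde A_j|/(2|A|)$, and with $D_e=0$ on unmatched edges. Throughout, a fair coin supplies any undefined sign.

**Laws with a Dirichlet component.** Fix $\alpha_1\ge\dots\ge\alpha_p>0$ and put $\alpha_0=\sum_k\alpha_k$. Let $\mathcal P(\alpha)$ be the class of laws of

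$$X=A/|A|,\qquad A=G+V,\tag{2}$$

where the $G_k\sim\mathrm{Gamma}(\alpha_k,1)$ are independent and $V$ is a nonnegative random vector independent of $G$. The law of $V$ is known, but the dependence among its coordinates is unrestricted. Taking $V=0$ gives $\mathrm{Dir}(\alpha)$. The class also contains every mixture of the laws $\mathrm{Dir}(\alpha+U)$ over $U\ge0$.

Give each edge a *size* $a_e>0$ such that the sizes of the edges at taxon $k$ sum to at most $\alpha_k$. Write $G_k$ as a sum of independent gamma variables: one piece of shape $a_e$ for each edge at $k$, and a remainder. Edge $e$ then has two identically distributed pieces, $H_e$ from its owner and $H'_e$ from its partner.

The mask records $V$, the remainders and the unordered pairs $\{H_e,H_e'\}$. Then (1) holds with

$$\xi_e=\mathrm{sign}(H_e-H_e'),\qquad D_e=|H_e-H_e'|/(2|A|).$$

For $\mathrm{Dir}(\alpha)$, a draw multiplies $X$ by an independent $\mathrm{Gamma}(\alpha_0,1)$ variable and splits each coordinate with independent Dirichlet weights.

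### 2.3 Controlled Variable Selection

Give each edge the score

$$T_e=\sum_{i=1}^n w_{ie}\,\xi_{ie},$$

where the weights are arbitrary functions of all the responses and masks. Suppose that taxon $j$ owns $d$ edges, and choose an integer $b<d/2$ in advance. Delete the $b$ largest and the $b$ smallest of its scores, and let $Q_j$ be the absolute value of the sum of those remaining.

Let $T_e^*$ be the scores computed with the same weights and fresh uniform signs. Define

$$B_j^*=\max_{|I|=d-2b}\Big|\sum_{e\in I}T_e^*\Big|,\qquad P_j=\Pr{}^*(B_j^*\ge Q_j).\tag{3}$$

Here $I$ ranges over sets of edges owned by $j$, and $\Pr^*$ refers to the fresh signs only. Trimming protects the test against partners that are relevant.

For $\mathcal P(\alpha)$ we now specify the graphs. Fix a function $g$ of the response with $|g|\le1$, and take $w_{ie}=g(Y_i)|H_{ie}-H'_{ie}|$. For an FDR level $q\in(0,1)$, put

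$$L=\lceil\log(np/q)\rceil,\qquad \kappa(u)=\max_{u\le m\le p}\ \frac{\alpha_m\,m^2}{m+u^2}.\tag{4}$$

---

**Algorithm 1: Transfer knockoff filter**

**Input:** the data, a law in $\mathcal P(\alpha)$, the function $g$, a bound $s\le p/32$ and a level $q$.

**(1) Taxa $j>16s$.** Cut the taxa into consecutive blocks of size $16s$; the last may be shorter. For $t=1,2,\dots$, set $\tau=\tau_t=2^t\lceil\log(8/q)\rceil$ and perform (a)–(c). Stop after the first $t$ with $pe^{-\tau_t}\le1/2$.

- (a) In each of $32\tau$ independent rounds, map every block except the first into the preceding block by a uniformly random injection. Give each $j$ an edge of size $\alpha_j/(64\tau)$ to its image.
- (b) Make one knockoff draw and compute (3) with $b=8\tau$.
- (c) Apply BH at level $q_t=q2^{-t-2}$. Keep the rejections if there are at least $pe^{-\tau}$ of them.

**(2) Taxa $j\le16s$.** Set $\tau=L$ and $u=16s+1$, and let $m$ attain the maximum in $\kappa(u)$. For each $j$ separately, put
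$$h=1\vee\big\lfloor\min\{m^2/(m+u^2),\ \alpha_j/\alpha_m\}\big\rfloor.$$

- (a) In each of $32\tau$ independent rounds, give $j$ edges of size $\alpha_m/(32\tau)$ to $h$ distinct partners drawn uniformly from $\{1,\dots,m\}\setminus\{j\}$.
- (b) Make one knockoff draw and compute (3) with $b=\lfloor8\tau\sqrt h\rfloor$. Keep $j$ if $P_j\le e^{-2\tau}$.

**Output:** the set $\hat S$ of all taxa kept.

---

The sizes are admissible. In step 1, taxon $k$ spends at most $\alpha_k/2$ as an owner and at most $\alpha_k/2$ as a partner. In step 2, the owner spends $h\alpha_m\le\alpha_j$ and each partner spends at most $\alpha_m$.

## 3. Theoretical Properties

### 3.1 FDR Control

Fix a sufficient set $S$. Call a taxon *protected* if at most $b$ of the edges it owns have their partner in $S$.

**THEOREM 1.** *Use any transfer representation of the true law $F$, on a graph chosen independently of the data. Condition on the graph, the responses, the masks and the signs of the edges that meet $S$. Then the p-values (3) are independent, and those of protected taxa outside $S$ are super-uniform.*

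*Consequently, if BH is applied at level $q_0$ and its rejections are kept only when there are at least $r_0>0$ of them, then*

$$\mathrm{FDR}\le q_0+\frac{\mathbb E\,\#\{\text{unprotected taxa outside }S\}}{r_0}.\tag{5}$$

*In particular, if $|S|\le s$, each tested taxon owns more than $2s$ edges with distinct partners, and $b=s$, then BH at level $q$ has $\mathrm{FDR}\le q$.*

The theorem restricts neither the sample size nor the signal strength. It also extends to read counts when the response depends on the unobserved true composition.

**PROPOSITION 2.** *Let $X_i\sim\mathrm{Dir}(\alpha)$ be unobserved. Suppose that we observe $C_i\mid X_i\sim\mathrm{Multinomial}(N_i,X_i)$ at fixed depths $N_i$, independently of $Y_i$ given $X_i$.*

*(a) If $X_i^*$ is drawn from $\mathrm{Dir}(\alpha+C_i)$, then $X_i^*\sim\mathrm{Dir}(\alpha)$ and $S$ is sufficient for $(X_i^*,Y_i)$. Theorem 1 therefore applies to the imputed compositions.*

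*(b) The signs and weights in Section S.2 are computed from the counts and responses without using $\alpha$, and the conclusions of Theorem 1 hold for them.*

**REMARK 1.** A simpler device suffices if $Y$ depends only on ratios within $S$, as in a log-contrast model. Multiply $X$ by a random scalar drawn without using $Y$, and call the result $W$. The law of $Y$ given $W$ depends only on $W_S$, so ordinary model-X knockoffs for $W$ control the FDR with no bound on $|S|$. The scalar can be chosen to make $W$ a vector of independent gamma variables in the Dirichlet case, and log-normal in the logistic normal case. This argument fails for a response that depends on a proportion such as $X_1$ itself.

### 3.2 Power

Let $\mu(x)=\mathbb E\{g(Y)\mid X=x\}$, and let $\omega$ be a standard exponential variable independent of $A$. Under (2), define the *effect* of taxon $j$ as

$$\gamma_j=\mathbb E\,\mu\Big(\frac{A+\omega\mathbf 1_j}{|A|+\omega}\Big)-\mathbb E\,\mu\Big(\frac{A+\omega\mathbf 1_k}{|A|+\omega}\Big),\qquad k\notin S.\tag{6}$$

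This compares adding a dose of taxon $j$ with adding the same dose of an irrelevant taxon. It does not depend on $k$, and it vanishes for $j\notin S$. Under $\mathrm{Dir}(\alpha)$,

$$\gamma_j=\frac{\mathrm{Cov}\{g(Y),X_j\}}{\mathbb EX_j}-\frac{\mathrm{Cov}\{g(Y),X_k\}}{\mathbb EX_k}.\tag{7}$$

**ASSUMPTION 1.** $n\min(\alpha_p,1)\ge16L^3$.

This is a prevalence condition. When $\alpha_k$ is small, $G_k$ is non-negligible in about $n\alpha_k$ samples.

**THEOREM 2.** *Let the law of $X$ be a known member of $\mathcal P(\alpha)$, and let some sufficient set have $|S|\le s\le p/32$. Algorithm 1 has the following properties.*

*(a) $\mathrm{FDR}\le q$.*

*(b) Let $\mathcal R$ be any set of $r\ge1$ taxa $j>16s$ that satisfy*
$$\gamma_j^2\ge C\,\frac{\log\{8p/(qr)\}}{n\alpha_j}.$$
*The expected fraction of $\mathcal R$ that is missed is at most $r/p$.*

*(c) Under Assumption 1, each taxon $j\le16s$ with*
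$$\gamma_j^2\ge\frac{C\,L^2}{n\min\{\alpha_j,\ \kappa(16s+1)\}}$$
*is selected with probability at least $1-q/(np)$.*

The algorithm does not know $r$, and the other relevant taxa may have effects of any size. For counts at a common depth $N$, the imputation in Proposition 2(a) multiplies each effect by $N/(N+\alpha_0)$. Theorem 2 therefore holds for Dirichlet-multinomial data, with a larger constant, once $N\ge\alpha_0$.

### 3.3 Lower Bounds

We prove lower bounds at $\mathrm{Dir}(\alpha)$. Since this law belongs to $\mathcal P(\alpha)$, they are minimax lower bounds for the class.

**THEOREM 3.** *Let $X\sim\mathrm{Dir}(\alpha)$ with $\alpha_0\ge1$, let $s\le p/32$, and let Assumption 1 hold. Take $Y\in\{-1,1\}$ and $g(y)=y$. Let $\hat S$ be any procedure, possibly randomized and depending on $\alpha$ and $s$, that has $\mathrm{FDR}\le q$ whenever $|S|\le s$.*

*(a) Suppose that $1\le r\le s/15$, $p/r\ge C$ and $r\log(p/r)\le n$. There is a response with $S\subset\{16s+1,\dots,p\}$ and $r\le|S|\le15r$ such that*
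$$\gamma_j^2\ge c\,\frac{\log(p/r)}{n\alpha_j}\ \ \text{for all }j\in S,\qquad \mathbb E\,\frac{|\hat S\cap S|}{|S|}\le2q+0.1.$$

*(b) For each $j$ there is a response with $S=\{j\}$, $\gamma_j^2\ge c/(n\alpha_j)$ and $\Pr(\hat S\neq\emptyset)\le q+0.1$.*

*(c) Suppose that $2\le s\le n$, and put $u=\lfloor s/2\rfloor$. There is a response with $|S|\le s$ such that*
$$\gamma_j^2\ge\frac{c}{nL^5\kappa(u)}\ \ \text{for all }j\le u,\qquad\Pr(\hat S\ne\emptyset)\le q+0.1.$$

Part (a) matches Theorem 2(b) up to constants at any fixed level $q\le1/4$. For $j>u$ we have $\kappa(u)\ge\alpha_u/2\ge\alpha_j/2$. Parts (b) and (c), together with Theorem 2(c), therefore place the squared minimax threshold of each taxon $j\le16s$ between

$$\frac{c}{nL^5\min\{\alpha_j,\kappa(\lfloor s/2\rfloor)\}}\qquad\text{and}\qquad\frac{CL^2}{n\min\{\alpha_j,\kappa(16s+1)\}}.\tag{8}$$

We next compare with bivariate testing. For $k\ne1$, take any valid p-value for the hypothesis that $Y$ is independent of $(X_1,X_k)$ given the other proportions. The Bonferroni partial conjunction p-value for taxon 1 is $p-s-1$ times the $(s+1)$th smallest of these.

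**PROPOSITION 3.** *In the setting of Theorem 3, there is a response with $|S|=s$ and*
$$\gamma_1^2\ge c\min\Big\{\frac1{nL\alpha_{s+1}},\ \frac1{\sum_{k>s}\alpha_k}\Big\}$$
*for which this p-value is at most $q$ with probability at most $3q+0.02$, whichever bivariate tests are used.*

## 4. Examples

We evaluate (8) for the most abundant taxon. Assume the conditions of Theorem 3(c) and $s\ge4$, and ignore logarithmic factors.

**One dominant taxon.** Let $\alpha_1=(p-1)w$ and $\alpha_2=\dots=\alpha_p=w$. Then $\kappa(u)=wp^2/(p+u^2)$ for $u\ge2$, and the threshold is

$$\gamma_1^2\asymp\frac{1+s^2/p}{n\alpha_1}.$$

The unknown reference costs nothing while $s\lesssim\sqrt p$, and it costs a factor $s^2/p$ in sample size beyond that point. The same transition appears in the Gaussian sequence model of Kotekal and Gao (2024).

**Power-law abundances.** Let $\alpha_k=\alpha_1k^{-\zeta}$ for a fixed $\zeta\in(1,2)$, with $p\ge(16s+1)^2$. The maximum in (4) occurs at $m\asymp u^2$, so $\kappa(u)\asymp\alpha_1u^{2-2\zeta}$. The threshold is

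$$\gamma_1^2\asymp\frac{s^{2\zeta-2}}{n\alpha_1}.$$

By Proposition 3, Bonferroni partial conjunction can miss squared effects of order $s^\zeta/(n\alpha_1)$, which is larger by the factor $s^{2-\zeta}$. Algorithm 1 gains this factor by combining about $s^2$ rare partners.

## 5. Discussion

Transfer knockoffs reduce selection among compositional covariates to multiple testing with conditionally independent p-values. Within $\mathcal P(\alpha)$, the absence of a known reference affects the detection rate only for the $O(s)$ most abundant taxa.

The results have several limits.

- The filter needs a valid bound $s$. Outside Proposition 2(b), it also needs the covariate law.
- A knockoff draw is simple for Dirichlet laws and their finite mixtures, but we claim no efficient sampler for an arbitrary law or an arbitrary $V$.
- The power theory concerns $\mathcal P(\alpha)$ and the effect (6), which can vanish for a relevant taxon. We prove no optimality for the logistic normal or parameter-free constructions.
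- The responses in Theorem 3(c) are not log-contrasts, so that limit need not apply in the setting of Remark 1.
- The logarithmic gap in (8) remains open. The constants in Algorithm 1 were chosen for the proofs, and we report no numerical study.

## Supporting Information

### S.1 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Split each non-isolated coordinate of $X$ among its incident edges, using independent uniform Dirichlet weights. Let $H_e$ be the owner's piece of edge $e$, and let $\sigma_e$ be the sum of its two pieces. Condition on $\sigma=(\sigma_e)$ and on the isolated coordinates.

Order the edges, and draw each $\tilde H_e$ from the conditional law of $H_e$ given $H_{-e}$ and the earlier $\tilde H$'s. This is the sequential algorithm of Candès et al. (2018), whose output has a law invariant under every swap $H_e\leftrightarrow\tilde H_e$. Let the mask consist of the conditioning variables and the unordered pairs $\{H_e,\tilde H_e\}$. Swap invariance makes the signs $\xi_e=\mathrm{sign}(H_e-\tilde H_e)$ independent and uniform given the mask.

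Edge $e=(j,k)$ contributes $H_e\mathbf 1_j+(\sigma_e-H_e)\mathbf 1_k$ to $X$, so (1) holds with $D_e=|H_e-\tilde H_e|/2$. If $X$ has a density, then $H$ has a conditional density. By induction so does every law from which we draw, and hence $\tilde H_e\ne H_e$ almost surely. ∎

**LEMMA 1.** *Among $d$ real numbers, let all but at most $b<d/2$ be called clean. The sum left after deleting the $b$ largest and $b$ smallest numbers lies between the minimum and the maximum sum of $d-2b$ clean numbers.*

*Proof.* At least $i$ of the $b+i$ largest numbers are clean. So the $(b+i)$th largest number is at most the $i$th largest clean one. Summing over $i\le d-2b$ gives the upper bound, and changing signs gives the lower bound. ∎

*Proof of Theorem 1.* Let $\mathcal F$ be generated by the conditioning variables in the statement. The law of $Y_i$ given $(\mathcal M_i,\xi_i)$ is its law given $X_i$, which depends only on $X_{i,S}$. By (1), $X_{i,S}$ is determined by the mask and the signs of the edges meeting $S$. Independence of the samples now gives the following property.

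> (∗) The weights and the signs of edges meeting $S$ are $\mathcal F$-measurable. Given $\mathcal F$, all other signs are independent and uniform.

Each $P_j$ is a function of the weights and of the signs on the edges owned by $j$. These sets of edges are disjoint, so the $P_j$ are independent given $\mathcal F$.

Let $j\notin S$ be protected. Call its edges with partners outside $S$ clean. Let $B^\circ$ be the maximum of $|\sum_{e\in I}T_e|$ over sets $I$ of $d-2b$ clean edges, and put $\Psi(y)=\Pr(B^\circ\ge y\mid\mathcal F)$.

Lemma 1 gives $Q_j\le B^\circ$. Also $B_j^*$ is at least the version of $B^\circ$ computed with fresh signs, which has survival function $\Psi$ by (∗). Therefore
$$P_j\ge\Psi(Q_j)\ge\Psi(B^\circ),$$
and $\Psi(B^\circ)$ is super-uniform given $\mathcal F$.

For independent p-values, BH at level $q_0$ bounds by $q_0$ the expected proportion of its rejections that come from any fixed set of super-uniform ones (Benjamini and Hochberg, 1995; Benjamini and Yekutieli, 2001). Apply this given $\mathcal F$ to the protected taxa outside $S$. When the rejections are kept, each unprotected taxon adds at most $1/r_0$ to the false discovery proportion. This proves (5). Under the final conditions of the theorem, every tested taxon is protected. ∎

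### S.2 Proof of Proposition 2

Given $C_i$, the composition $X_i$ is $\mathrm{Dir}(\alpha+C_i)$. By aggregation, the law of $X_{i,S}$ depends on $C_i$ only through $C_{i,S}$, because the total $N_i$ is fixed. Hence the law of $Y_i$ given $C_i$ depends only on $C_{i,S}$.

(a) The pair $(X_i^*,C_i)$ has the law of $(X_i,C_i)$, and $Y_i$ is independent of $X_i^*$ given $C_i$. The law of $C_{i,S}$ given $X_i^*$ depends only on $X^*_{i,S}$, so $S$ is sufficient. The proof of Theorem 1 does not require identically distributed samples.

For the attenuation stated after Theorem 2, note that $\mathbb E(X^*\mid X,Y)=(\alpha+NX)/(\alpha_0+N)$ and apply (7).

(b) Group the samples into disjoint couples, and assign each couple a matching within the graph in advance. For a couple $(i,i')$ and a matched edge $(j,k)$, let
$$m=\min(C_{ij}+C_{ik},\ C_{i'j}+C_{i'k}).$$
In each of the two samples, draw $m$ of the reads from taxa $j$ and $k$ without replacement, as in the subsampling of Brill et al. (2022). Let $K$ and $K'$ count the drawn reads from taxon $j$. Use the sign of $K-K'$ and the weight $\{g(Y_i)-g(Y_{i'})\}|K-K'|$. Unmatched edges get weight zero, and scores are summed over couples.

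Condition on the totals of all matched pairs, the counts of unmatched taxa, and all counts, subsamples and signs of pairs that meet $S$. The Dirichlet-multinomial mass function is proportional to $\prod_k\Gamma(\alpha_k+c_k)/c_k!$. The splits of the remaining pairs are therefore independent beta-binomial variables. They are also independent of the responses, because every $C_{i,S}$ has been fixed.

A subsample of size $m$ from a beta-binomial sample is beta-binomial with the same parameters. So on each remaining pair, $K$ and $K'$ are independent and identically distributed. Conditioning further on the responses and on all $|K-K'|$ gives (∗), which is all that the rest of the proof of Theorem 1 uses. ∎

### S.3 Proof of Theorem 2

Both steps of Algorithm 1 give a tested taxon $d=32\tau h$ edges of a common size $a$ and use $b=\lfloor8\tau\sqrt h\rfloor$, with $h=1$ in step 1. Thus $\tau\ge4$ and $8\tau\le b\le d/4$. Moreover,

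$$ad=\alpha_j/2\ \text{ in step 1},\qquad ad=h\alpha_m\ge\tfrac12\min\{\alpha_j,\kappa(16s+1)\}\ \text{ in step 2}.\tag{9}$$

**LEMMA 2.** *A tested taxon is unprotected with probability at most $e^{-4\tau}$.*

*Proof.* Let $\pi$ be the fraction of its possible partners that lie in $S$. In step 1, $\pi\le1/16$. In step 2, $h\le m^2/u^2$ and $m\ge u$, so
$$\pi\sqrt h\le\frac{sm}{(m-1)u}\le\frac{s}{u-1}=\frac1{16}.$$
In both cases $d\pi\le2\tau\sqrt h$.

Let $J$ count its edges with partners in $S$. Convex functions of a sum have no larger expectation under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb Ee^J\le\{1+(e-1)\pi\}^d\le e^{4\tau\sqrt h}$. Markov's inequality gives $\Pr(J>8\tau\sqrt h)\le e^{-4\tau}$. ∎

We use the following Chernoff bound. If $\mathbb Ee^{\eta W}\le e^{8\eta^2v}$ for $|\eta|\le1/4$, then

$$\Pr\big(|W|>6\sqrt{vt}+8t\big)\le2e^{-t}.\tag{10}$$

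It follows by taking $|\eta|=\min\{1/4,\sqrt{t/(8v)}\}$.

**LEMMA 3.** *Let $\lambda=\log(2eh)$. If $na\ge\lambda$ and $\gamma_j^2\ge400^2\,\tau\lambda/(nad)$, then $\Pr(P_j>e^{-2\tau})\le e^{-\tau}$.*

*Proof.* Condition on a graph in which $j$ is protected, and call its edges with partners outside $S$ clean. We have $T_e=\sum_ig(Y_i)(H_{ie}-H'_{ie})$. For $H\sim\mathrm{Gamma}(a,1)$, the identity $\mathbb E\{Hf(H)\}=a\,\mathbb Ef(H+\omega)$ holds. Applying it to both pieces gives $\mathbb ET_e=na\gamma_j$ on every clean edge.

For a fixed set $I$ of edges owned by $j$, the sum $\sum_{e\in I}T_e$ consists of $n$ independent copies of a variable $W$. This variable satisfies $|W|\le|\Gamma-\Gamma'|$, where $\Gamma$ and $\Gamma'$ are independent $\mathrm{Gamma}(|I|a,1)$ variables. By symmetrization and convexity, for $|\eta|\le1/4$,

$$\mathbb Ee^{\eta(W-\mathbb EW)}\le\mathbb E\cosh(2\eta W)\le(1-4\eta^2)^{-|I|a}\le e^{8\eta^2|I|a}.$$

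So (10) applies to $\sum_{e\in I}(T_e-\mathbb ET_e)$ with $v=n|I|a$. It applies equally to $\sum_{e\in I}T_e^*$, with probability taken over both the data and the fresh signs.

First take $I$ to be all the clean edges and $t=4\tau$. Since $32\tau\le d$ and $na\ge1$, the deviation in (10) is at most
$$12\sqrt{nad\tau}+32\tau\le18\sqrt{nad\tau}.$$

Next consider all sets of at most $2b$ edges. There are at most $(ed/2b)^{2b}\le e^{2b\lambda}$ of them. Take $t=2b\lambda+4\tau\le3b\lambda$. Since $\lambda\le na$, their deviations are all at most
$$39b\sqrt{na\lambda}\le56\sqrt{nad\tau\lambda}.$$

Each of these two statements fails with probability at most $2e^{-4\tau}$. Put $y=80\sqrt{nad\tau\lambda}$. Any set of $d-2b$ clean edges is obtained from the full clean set by removing at most $2b$ edges. By Lemma 1, with probability at least $1-4e^{-4\tau}$,

$$Q_j\ge(d-2b)na|\gamma_j|-y\ge nad|\gamma_j|/2-y>y.$$

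The same argument, with all $d$ edges and the starred scores, gives $\Pr(B_j^*>y)\le4e^{-4\tau}$. By Markov's inequality, $\Pr^*(B_j^*>y)\le e^{-2\tau}$ except with probability $4e^{-2\tau}$. Including Lemma 2, the total failure probability is at most $5e^{-4\tau}+4e^{-2\tau}\le e^{-\tau}$. ∎

*Proof of Theorem 2.* (a) The false discovery proportion of a union is at most the sum of those of its members. Note that $e^{-\tau_t}\le(q/8)^{2^t}\le q_t$. By (5) and Lemma 2, step 1 contributes at most $\sum_t(q_t+e^{-3\tau_t})\le q/2$. By Theorem 1 and Lemma 2, step 2 contributes at most $16s(e^{-2L}+e^{-4L})\le q/2$.

(b) Let $t$ be the first index with $pe^{-\tau_t}\le r/2$, and write $\tau=\tau_t$. The algorithm uses this index, and $\tau\le4\log\{8p/(qr)\}$. By (9), the signal condition of Lemma 3 holds on $\mathcal R$ when $C$ is large. Since $|\gamma_j|\le2$ and $d=32\tau$, that condition also implies $na\ge\lambda$.

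Let $K$ count the taxa in $\mathcal R$ with $P_j>e^{-2\tau}$, so that $\mathbb EK\le re^{-\tau}$. If $K\le r/2$, then at least $r/2$ p-values are at most $e^{-2\tau}\le q_tr/(2p)$. BH rejects all of them, and the rejections are kept because $r/2\ge pe^{-\tau}$. Thus $|\mathcal R\setminus\hat S|\le2K$ in every case. The expected missed fraction is at most $2e^{-\tau}\le r/p$.

(c) Here $\lambda\le2L$, and Assumption 1 gives $na=n\alpha_m/(32L)\ge L^2/2\ge2L$. Apply Lemma 3 with (9) and $e^{-L}\le q/(np)$. ∎

### S.4 Proofs of Theorem 3 and Proposition 3

Put $Z=(\alpha_0+1)(X-\alpha/\alpha_0)$, and let $Z_{\cdot k}\in\mathbb R^n$ be its $k$th coordinate across samples. The coordinates of $Z$ have mean zero and sum to zero. Since $\alpha_0\ge1$, the Dirichlet covariance formula gives

$$\mathbb E(\theta^\top Z)^2\le2\sum_k\alpha_k(\theta_k-t)^2\qquad\text{for every }t\in\mathbb R.\tag{11}$$

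We use the responses $Y=\mathrm{sign}(Y^\circ)$, where $Y^\circ=\theta^\top Z+\varepsilon$ and $\varepsilon\sim N(0,1)$ is independent of $X$. The support of $\theta$ is sufficient. We regard $\hat S$ as a function of the more informative data $(X_i,Y_i^\circ)$.

**LEMMA 4.** *Suppose that $\theta$ has at most $s$ nonzero coordinates and that $\sum_k\alpha_k(\theta_k-t)^2\le1$ for some $|t|\le1$. If $0<\theta_j\le1$, then $\gamma_j\ge c\,\theta_j$.*

*Proof.* Choose $k$ with $\theta_k=0$. Let $X'=(G+\omega\mathbf 1_k)/(|G|+\omega)$, which is $\mathrm{Dir}(\alpha+\mathbf 1_k)$. Put $U=(\alpha_0+1)\theta^\top(X'-\alpha/\alpha_0)$ and $B=(\alpha_0+1)\omega/(|G|+\omega)$. Then
$$\gamma_j=2\,\mathbb E\{\Phi(U+\theta_jB)-\Phi(U)\}.$$

We have $|\mathbb EU|=|\theta^\top\alpha|/\alpha_0\le2$ and $\mathrm{Var}\,U\le1+t^2\le2$. Hence $\Pr(|U|>10)\le0.06$. Also $\mathbb EB=1$ and $\mathbb EB^2\le2$, so the Paley–Zygmund inequality gives $\Pr(B\ge1/2)\ge1/8$. The integrand is nonnegative, and with probability at least $0.065$ it is at least $\theta_j\Phi'(10.5)/2$. ∎

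Fix the covariates and all coordinates of $\theta$ except the $k$th. Compare two values of $\theta_k$ that differ by $z$, with expectations $\mathbb E_1$ and $\mathbb E_0$. Under $\mathbb E_1$, the log-likelihood ratio $\ell$ is $N(v^2/2,v^2)$, where $v=|z|\,\|Z_{\cdot k}\|$. For any statistic $\varphi\in[0,1]$ and any $\Lambda>1$,

$$\mathbb E_1\varphi\le\Lambda\,\mathbb E_0\varphi+\Pr{}_1(\ell>\log\Lambda).\tag{12}$$

*Proof of Theorem 3(a).* Place each $k>16s$ in $S$ independently with probability $\rho=8r/(p-16s)\le16r/p$. Set $\theta_k=\{c_1\log(1/\rho)/(n\alpha_k)\}^{1/2}$ on $S$, and zero elsewhere.

Use (12) with $\Lambda=\rho^{-1/2}$. By (11), $\mathbb Ev^2\le2c_1\log(1/\rho)$. Markov's inequality bounds the average of the last term in (12) by $\epsilon=2c_1+2\sqrt{2c_1}$. Take $\varphi=1\{k\in\hat S,\ |\hat S|\le30r\}$, average over the prior and sum over $k$:

$$\mathbb E\big[|\hat S\cap S|;\ |\hat S|\le30r\big]\le\frac{\rho\Lambda}{1-\rho}\,30r+8r\epsilon\le0.08\,r.$$

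The last step holds when $c_1$ is small and $p/r$ is large.

By Chebyshev's inequality, the event $\mathcal A=\{r\le|S|\le15r\}$ has probability at least $5/6$. On $\mathcal A$ we have $|S|\le s$, and $|\hat S|>30r$ forces a false discovery proportion above $1/2$. Given any such $S$, this has probability at most $2q$. Therefore
$$\mathbb E\big(|\hat S\cap S|/|S|\ \big|\ \mathcal A\big)\le2q+0.1,$$
and some fixed $S$ in $\mathcal A$ satisfies the same bound.

For this $S$ and small $c_1$, we have $\sum_k\alpha_k\theta_k^2\le15c_1r\log(p/r)/n\le1$. Assumption 1 gives $\theta_k\le1$. Finally $\log(1/\rho)\ge\frac12\log(p/r)$, so Lemma 4 completes the proof. ∎

*Proof of Theorem 3(b).* Under $\theta=0$, FDR control means that $\Pr(\hat S\ne\emptyset)\le q$. Take $\theta=0.1(n\alpha_j)^{-1/2}\mathbf 1_j$. By (11), the total variation distance between the two data laws is at most $\frac12\theta_j\mathbb E\|Z_{\cdot j}\|\le0.1$. Apply Lemma 4. ∎

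Part (c) needs two more lemmas.

**LEMMA 5.** *Under Assumption 1 there is an absolute constant $C_1\ge1$ such that the event $\mathcal X=\{\|Z_{\cdot k}\|^2\le C_1n\alpha_k\text{ for all }k\}$ has probability at least $0.99$.*

*Proof.* We have $Z_k=(1+1/\alpha_0)\,\mathbb E(G_k-\alpha_k\mid X)$. Jensen's inequality gives $\mathbb Ee^{\eta Z_k}\le e^{4\alpha_k\eta^2}$ for $|\eta|\le1/4$. By (10), all entries satisfy $|Z_{ik}|\le M_k:=6\sqrt{3\alpha_kL}+24L$, except with probability $2npe^{-3L}$.

The variables $Z_{ik}^21\{|Z_{ik}|\le M_k\}$ lie in $[0,M_k^2]$ and have mean at most $2\alpha_k$. By Chernoff's bound with parameter $M_k^{-2}$, their sum over $i$ exceeds $4n\alpha_k+3LM_k^2$ with probability at most $e^{-3L}$. Assumption 1 gives $LM_k^2\le Cn\alpha_k$, and $3npe^{-3L}\le0.01$. ∎

**LEMMA 6.** *Let $0<\delta\le R/2$. There are positive measures $\nu_0,\nu_1$ on $[-R,R]$, with a common mass $\rho\le L\delta/R$, such that*
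$$f(0)+\int f\,d\nu_0=f(-\delta)+\int f\,d\nu_1$$
*for every polynomial $f$ of degree at most $L$.*

*Proof.* Bernstein's inequality states that $|f'(x)|\le L(R^2-x^2)^{-1/2}\sup_{[-R,R]}|f|$. So the functional $f\mapsto f(-\delta)-f(0)$ has norm at most $2L\delta/R$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure of at most that total variation. This measure has total mass zero. Take its positive and negative parts. ∎

Set $c_3=(32C_1)^{-1/2}$ and $R_k=c_3(Ln\alpha_k)^{-1/2}$. On $\mathcal X$, a change $|z|\le R_k$ in coordinate $k$ has $v^2\le1/(32L)$. Hence

$$\Pr{}_1(\ell>1)\le e^{-1/(8v^2)}\le e^{-4L}.\tag{13}$$

*Proof of Theorem 3(c).* Write $\kappa=\kappa(u)$. Call $k\le u$ the *top*, $u<k\le u^2$ the *middle*, and the remaining taxa the *tail*. By (4),

$$\alpha_k\le2\kappa u^2/k^2\ \text{ in the middle},\qquad\alpha_k\le2\kappa/k\ \text{ in the tail}.\tag{14}$$

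Let $\delta=c_2(n\kappa L^5)^{-1/2}$, with $c_2=c_3/200$. For $k$ in the middle, (14) gives $L\delta/R_k\le u/(100Lk)$. Lemma 6 with $R=R_k$ supplies measures $\nu_{0k},\nu_{1k}$ of mass $\rho_k$, where

$$\rho_k\le0.01,\qquad\sum_k\rho_k\le0.01u.$$

*Two priors.* Each middle taxon is independently *active* with probability $\rho_k/(1+\rho_k)$. All other taxa are inactive. Define $\theta^{(0)}$ and $\theta^{(1)}$, each with independent coordinates, as follows.

| | Top | Active middle | Inactive middle and tail |
|---|---|---|---|
| $\theta^{(0)}_k$ | $0$ | drawn from $\nu_{0k}/\rho_k$ | $0$ |
| $\theta^{(1)}_k$ | $0$ | drawn from $\nu_{1k}/\rho_k$ | $-\delta$ |

With probability at least $0.99$, at most $u$ taxa are active.

*Few selections occur under the first prior.* Put $\varphi_k=1\{k\in\hat S\}/(|\hat S|\vee1)$, so that $\sum_k\varphi_k=1\{\hat S\ne\emptyset\}$. FDR control gives
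$$\sum_k\mathbb E(\varphi_k;\ k\text{ inactive})\le q+0.01.$$
By (12) with $\Lambda=e$ and (13),
$$\sum_k\mathbb E(\varphi_k;\ \mathcal X,\ k\text{ active})\le\sum_ke\rho_k\,\mathbb E(\varphi_k;\ k\text{ inactive})+pe^{-4L}\le0.03.$$
Adding $\Pr(\mathcal X^c)$ gives $\Pr(\hat S\ne\emptyset)\le q+0.05$.

*The two data laws are close.* Fix covariates in $\mathcal X$, and change the middle coordinates from the first prior to the second, one at a time. Given the other coordinates, each change affects only the projection of $Y^\circ$ on $Z_{\cdot k}$. After centering and scaling, it replaces one location mixture of $N(0,1)$ by another. The two mixing laws have the same first $L$ moments and are supported in $[-v,v]$, where $v=(32L)^{-1/2}\le e^{-2}$.

Let $\Delta_m$ be the difference of their $m$th moments, so that $|\Delta_m|\le2v^m$. The densities differ by $\Phi'(y)\sum_{m>L}\Delta_m\mathrm{He}_m(y)/m!$, where $\mathrm{He}_m$ are the Hermite polynomials. By orthogonality and the Cauchy–Schwarz inequality, the total variation distance is at most

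$$\Big(\sum_{m>L}v^{2m}/m!\Big)^{1/2}\le e^{-2L}.$$

Next change all tail coordinates at once. By (11) and (14), the average cost in total variation is at most

$$\frac\delta2\Big(2n\sum_{\text{tail}}\alpha_k\Big)^{1/2}\le\delta\sqrt{n\kappa L}\le0.01.$$

The overall distance is at most $\Pr(\mathcal X^c)+pe^{-2L}+0.01\le0.03$. Thus $\Pr(\hat S\ne\emptyset)\le q+0.08$ under the second prior. Some fixed $\theta^{(1)}$ with at most $u$ active taxa therefore has $\Pr(\hat S\neq\emptyset)\le q+0.1$.

*The resulting response is sparse.* Add $\delta$ to every coordinate of this $\theta^{(1)}$, and call the result $\theta$. The data law is unchanged, because $\sum_kZ_k=0$. Now $\theta$ has at most $2u\le s$ nonzero coordinates and equals $\delta$ on the top. By (4) and $u\le n$,

$$\sum_k\alpha_k(\theta_k-\delta)^2\le\delta^2\kappa(L+u)+\frac{uc_3^2}{Ln}\le1.$$

Also $\delta\le1$, by $\kappa\ge\alpha_p/2$ and Assumption 1. Lemma 4 with $t=\delta$ gives $\gamma_j\ge c\delta$ for every $j\le u$. ∎

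*Proof of Proposition 3.* Let $\theta_k=\delta$ for $k\le s$ and zero otherwise, where
$$\delta^2=\min\Big\{R_{s+1}^2,\ 1\Big/\sum_{k>s}\alpha_k\Big\}.$$
Assumption 1 gives $\delta\le1$. Lemma 4 with $t=\delta$ gives $\gamma_1\ge c\delta$.

Fix $k>s$, and write $P_{1k}$ for the bivariate p-value. Under $\theta+\delta\mathbf 1_k$, the response involves $X_1$ and $X_k$ only through their sum, which the other proportions determine. So the bivariate hypothesis is true there. Since $\delta\le R_k$, (12) and (13) give

$$\Pr{}_\theta(P_{1k}\le t,\ \mathcal X)\le et+e^{-4L}.$$

For the partial conjunction p-value to be at most $q$, some $k>s$ must have $P_{1k}\le q/(p-s-1)$. By a union bound, this has probability at most

$$eq\,\frac{p-s}{p-s-1}+pe^{-4L}+0.01\le3q+0.02.\qquad∎$$
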